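# Semi-supervised goodness-of-fit testing without loss of power

Claude

*Autonomous unpublished manuscript*

## Summary

Unlabelled covariates reduce the asymptotic covariance of a distribution function estimator. This article asks whether they can also raise the power of an omnibus goodness-of-fit test against every alternative. Substituting the efficient estimator into the Kolmogorov–Smirnov statistic does not achieve this: even with the true conditional distribution, the power can be close to the level while that of the classical test is close to one. For the Cramér–von Mises and Anderson–Darling tests, we construct semi-supervised statistics that keep the classical critical values and asymptotically never lose power, uniformly over joint distributions, learners and unlabelled sample sizes. The gain under a correct learner is quantified as an equivalent number of labels. The Kolmogorov–Smirnov test, in contrast, is rigid. When the conditional distributions are continuous, every asymptotically linear process with a Brownian bridge null limit either reproduces the classical power exactly or, at small levels, loses almost all of it against some alternative. An explicit nonlinear rule nevertheless improves on this test at any given level.

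*Some key words*: Cholesky factorization; Cramér–von Mises test; Distribution-free test; Kolmogorov–Smirnov test; Local power; Semi-supervised inference.

## 1. Introduction

Testing a hypothesized distribution is among the oldest uses of the empirical distribution function $\hat F_{\rm ecdf}$. After a probability integral transformation, the response $Y$ takes values in $[0,1]$, and the null hypothesis states that its distribution function is $F(y)=y$. The Kolmogorov–Smirnov, Cramér–von Mises and Anderson–Darling tests all reject when a norm of $\mathbb W_n(y)=n^{1/2}\{\hat F_{\rm ecdf}(y)-y\}$ exceeds a tabulated critical value.

In the semi-supervised setting one observes a labelled sample $\mathcal L=\{(X_i,Y_i)\}_{i=1}^n$ from a distribution $P$ and an independent unlabelled sample $\mathcal U=\{X_i\}_{i=n+1}^{n+m}$ from its covariate margin. Given a learned conditional distribution function $\tilde F(y\mid x)$, Wen et al. (2025) proposed the bias-amended estimator

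$$
\tilde F_{\rm basd}(y)=\hat F_{\rm ecdf}(y)-\frac1n\sum_{i=1}^n\tilde F(y\mid X_i)+\frac1{n+m}\sum_{i=1}^{n+m}\tilde F(y\mid X_i).
$$

They established a Gaussian process limit whose covariance is efficient when the learner is correct. They also proposed Kolmogorov–Smirnov tests based on this estimator and reported improved power in an application.

Guarantees that unlabelled data do no harm are usually stated for the covariance (Zhang et al., 2019; Angelopoulos et al., 2023; Song et al., 2024). The same is true of the recent functional results of Hirata et al. (2026). Lee et al. (2026) constructed a semi-supervised kernel two-sample statistic with a normal null limit. For a single normal statistic or a finite-dimensional Wald statistic, a smaller covariance does imply greater local power. Omnibus tests weight infinitely many directions unequally, and this implication is no longer available. Transformations such as those of Khmaladze (1981, 2016) restore a standard null distribution, but they give no comparison of power with a test based on less information.

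We therefore ask whether a classical omnibus test has a semi-supervised version that benefits from the unlabelled data and loses power against no alternative. We are not aware of an earlier answer. Theorem 1 shows that the plug-in test can fail by the largest possible margin. Theorems 2 and 3 give a positive answer for the two quadratic tests, with their critical values unchanged. Theorem 4 shows that the Kolmogorov–Smirnov test admits no linear construction with these properties, and Theorem 5 gives a nonlinear improvement at a fixed level.

Several classical ideas are used. The quadratic construction starts from the components of Durbin & Knott (1972), applies a standard regression adjustment, and relies on an inequality of Mathew & Nordström (1997). The rigidity proof uses Wiener's lemma on the atoms of a measure (Katznelson, 2004). The conditional two-moment argument in Theorem 5 comes from the complete class theory of Birnbaum (1955) and Matthes & Truax (1967).

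The following notation is used. Let $\gamma_n=m/(n+m)$, let $\rightsquigarrow$ denote weak convergence, and let $\mathbb B$ be a standard Brownian bridge. The $(1-\alpha)$th quantile of $\|\mathbb B\|_\infty$ is $c_\alpha$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The space of centred functions in $L_2[0,1]$ is $\mathcal H$, and $\|\cdot\|$ is the Euclidean, $L_2$ or operator norm. A subscript $[k]$ selects the first $k$ coordinates of a vector or the leading $k\times k$ block of a matrix. A learner is any nonrandom conditional distribution function on $[0,1]$, such as one trained on independent data. Cross-fitting is covered in Remark 1.

## 2. Semi-supervised goodness-of-fit tests

### 2.1. *The plug-in Kolmogorov–Smirnov test*

Fix a null distribution $P$, so that $Y$ is uniform. A local alternative is a sequence ${\rm d}P_n=(1+n^{-1/2}s)\,{\rm d}P$, where $s(X,Y)$ is bounded and centred. Write

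$$
h(y)=E(s\mid Y=y),\qquad H(y)=\int_0^y h(t)\,{\rm d}t .
$$

Then $Y$ has distribution function $y+n^{-1/2}H(y)$. In all statements about local alternatives we assume that $\gamma_n\to\gamma\in(0,1)$. Define operators on $\mathcal H$ by

$$
Mf(y)=E[E\{f(Y)\mid X\}\mid Y=y],\qquad \Sigma=I-\gamma M .
$$

Suppose that the learner is the conditional distribution under $P$. Theorem 1 and Proposition 1 of Wen et al. (2025), together with Le Cam's third lemma, give

$$
\mathbb W_n\rightsquigarrow\mathbb B+H,\qquad n^{1/2}\{\tilde F_{\rm basd}(y)-y\}\rightsquigarrow\mathbb Z(y)+H(y)
$$

under $P_n$. Here $\mathbb Z$ is centred Gaussian with covariance $\langle u_y,\Sigma u_{y'}\rangle$, where $u_y=\mathbb 1_{[0,y]}-y$.

The plug-in test compares the supremum norm of the second process with a consistent estimate of the $(1-\alpha)$th quantile of $\|\mathbb Z\|_\infty$. Its limiting power is at least $\alpha$ by the inequality of Anderson (1955). Nothing more can be guaranteed, however powerful the classical test is.

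**Theorem 1.** *For any $\alpha,\gamma,\varepsilon\in(0,1)$, there are a null distribution and a local alternative, with the same conditional distribution of $Y$ given $X$, such that the following holds. The classical Kolmogorov–Smirnov test has limiting power greater than $1-\varepsilon$, whereas the plug-in test using the true conditional distribution has limiting power less than $\alpha+\varepsilon$.*

The critical value is governed by the region where the covariate helps least. In a region where it helps more, a departure just below that critical value is no longer carried across the boundary by sampling noise.

### 2.2. *Triangular semi-supervised statistics*

The Cramér–von Mises and Anderson–Darling statistics have the form

$$
T_{\rm ecdf}=\sum_{j\geqslant1}q_jW_j^2,\qquad W_j=n^{-1/2}\sum_{i=1}^n\phi_j(Y_i).
$$

For the former, $\phi_j(y)=2^{1/2}\cos(j\pi y)$ and $q_j=(j\pi)^{-2}$. For the latter, the $\phi_j$ are the orthonormal Legendre polynomials on $[0,1]$ and $q_j=\{j(j+1)\}^{-1}$. With independent standard normal variables $\xi_j$, define

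$$
Q(\mu)=\sum_jq_j(\xi_j+\mu_j)^2 .
$$

The classical critical value $t_\alpha$ is the $(1-\alpha)$th quantile of $Q(0)$.

Semi-supervised estimates of the components are correlated. Any whitening restores the null distribution, but only one is safe for all decreasing weights.

**Proposition 1.** *Let $Z\sim\mathcal N_J(\delta,\Omega)$ with $0<\Omega\leqslant I$, and let $\Omega=LL^{\rm T}$ be the lower triangular Cholesky factorization. Suppose that $A$ is a square matrix with $A\Omega A^{\rm T}=I$. Then $\sum_jq_j(AZ)_j^2$ is stochastically at least as large as $Q(\delta)$, for all $\delta$ and all $q_1\geqslant\cdots\geqslant q_J\geqslant0$, if and only if $A=L^{-1}$ up to the signs of its rows.*

To use this, choose integers $J=J_n\to\infty$ with $J=O(\log n)$. Put $\phi=(\phi_1,\ldots,\phi_J)^{\rm T}$, $W=(W_1,\ldots,W_J)^{\rm T}$ and

$$
g(x)=\int\phi(y)\,{\rm d}\tilde F(y\mid x),\qquad
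D=n^{1/2}\Big\{\frac1n\sum_{i=1}^ng(X_i)-\frac1{n+m}\sum_{i=1}^{n+m}g(X_i)\Big\}.\tag{1}
$$

The components of $\tilde F_{\rm basd}$ are $W-D$. To protect against a poor learner, we replace $D$ by a regression adjustment. Let $\hat C_{\phi\phi}$, $\hat C_{\phi g}$ and $\hat C_{gg}$ be the empirical covariance matrices of $\phi(Y)$ and $g(X)$ in $\mathcal L$, and set

$$
\hat\Lambda=\hat C_{\phi g}(\hat C_{gg}+J^{-1}I)^{-1},\qquad
\hat\Omega=\hat C_{\phi\phi}-\gamma_n(\hat\Lambda\hat C_{g\phi}+\hat C_{\phi g}\hat\Lambda^{\rm T}-\hat\Lambda\hat C_{gg}\hat\Lambda^{\rm T}).\tag{2}
$$

Let $\hat L$ be the lower triangular Cholesky factor of $\hat\Omega$, and put $\hat V=\hat L^{-1}(W-\hat\Lambda D)$. If $\hat\Omega$ is singular, put $\hat V=W$. The *triangular semi-supervised statistic* is

$$
T_{\rm tri}=\sum_{j\leqslant J}q_j\hat V_j^2+\sum_{j>J}q_jW_j^2=T_{\rm ecdf}+\sum_{j\leqslant J}q_j(\hat V_j^2-W_j^2).
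$$

The test rejects when $T_{\rm tri}>t_\alpha$. No resampling is needed.

### 2.3. *Theoretical analysis*

For the Cramér–von Mises test, let $\mathcal P$ contain all joint distributions of $(X,Y)$. For the Anderson–Darling test, let it contain those under which $Y$ has a density bounded by an arbitrary fixed constant greater than one. Let $\mathcal P_0\subset\mathcal P$ be the null distributions.

**Theorem 2.** *For every $\alpha\in(0,1)$,*

$$
\lim_{n\to\infty}\ \sup_{P\in\mathcal P_0,\,\tilde F,\,m}|{\rm pr}(T_{\rm tri}>t_\alpha)-\alpha|=0,\tag{3}
$$

$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P,\,\tilde F,\,m}\{{\rm pr}(T_{\rm ecdf}>t_\alpha)-{\rm pr}(T_{\rm tri}>t_\alpha)\}\leqslant0 .\tag{4}
$$

*The suprema range over all learners, all covariate dimensions and all $m\geqslant1$.*

The alternatives in (4) need not be local or smooth, and the learner may be arbitrarily wrong. The next result describes the gain when it is right.

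Let $h_j=\langle h,\phi_j\rangle$, and identify $M$ with its matrix in the basis $(\phi_j)$. Whenever $h^{(k)}=\sum_{j\leqslant k}h_j\phi_j$ is nonzero, define

$$
R_k^2={\rm var}[E\{h^{(k)}(Y)\mid X\}]\,/\,{\rm var}\{h^{(k)}(Y)\}.
$$

**Theorem 3.** *Let the learner be the conditional distribution under a null distribution $P$. Under a local alternative with $h\neq0$, we have $T_{\rm ecdf}\rightsquigarrow Q(h_1,h_2,\ldots)$ and $T_{\rm tri}\rightsquigarrow Q(\mu)$, where*

$$
\sum_{j\leqslant k}\mu_j^2=h_{[k]}^{\rm T}(I-\gamma M_{[k]})^{-1}h_{[k]}\qquad(k\geqslant1).\tag{5}
$$

*At every level, the limiting power of $T_{\rm tri}$ is at least that of the classical test with $n/(1-\gamma\inf_kR_k^2)$ labels. It is strictly greater than that of the classical test with $n$ labels if some $R_k^2$ is positive.*

The matrix inverted in (5) is the efficient covariance of the first $k$ components. Thus the statistic attains the efficient Wald noncentrality for all $k$ simultaneously. The gain is strict whenever $E\{h(Y)\mid X\}\neq0$. If none of the functions $E\{\phi_j(Y)\mid X\}$ vanishes, it is strict against every $h\neq0$, as is seen by taking the first $k$ with $h_k\neq0$.

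*Remark* 1 (*Cross-fitting*). Split both samples into a fixed number of equal folds, and compute $g(X_i)$ from the distribution function $\hat F_k$ fitted without the fold containing $i$. Conclusions (3) and (4) then hold along any sequence of models for which

$$
\max_kE_X\Big\{\sup_y|\hat F_k(y\mid X)-F_0(y\mid X)|^2\Big\}=O_p(n^{-2a})
$$

for some $a>0$ and some learner $F_0$. Theorem 3 holds if $F_0$ is also correct. This condition is Assumption 1 of Wen et al. (2025) with an arbitrarily slow polynomial rate.

### 2.4. *Rigidity of the Kolmogorov–Smirnov test*

It is natural to seek a similar whitening for the supremum norm. Call a sequence of processes $\mathbb B_n$, computed from $\mathcal L$ and $\mathcal U$, a *linear pivot* at $P$ if

$$
\mathbb B_n\rightsquigarrow\mathbb B+\mathcal Ah\quad\text{in }\ell^\infty[0,1]
$$

under every local alternative, where $\mathcal A$ is a linear map from the bounded functions in $\mathcal H$ to $C[0,1]$. The associated test rejects when $\|\mathbb B_n\|_\infty>c_\alpha$. The construction of $\mathbb B_n$ is otherwise unrestricted, and may even use knowledge of $P$.

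**Theorem 4.** *Suppose that under $P$ the conditional distribution of $Y$ given $X$ is almost surely continuous. For every linear pivot, exactly one of the following holds.*

(i) *The drift $\mathcal Ah(t)$ is one of $H(t)$, $-H(t)$, $H(1-t)$ and $-H(1-t)$, with the same choice for all $h$. The test then has the classical limiting power at every level and every local alternative.*

(ii) *For every $\varepsilon>0$ and all sufficiently small $\alpha$, there is a local alternative at which the test has limiting power below $\varepsilon$ and the classical test has limiting power above $1-\varepsilon$.*

Hence a linear pivot that gains any power anywhere must suffer an almost total loss elsewhere. This remains true however informative the covariates are, provided that the conditional distributions are continuous.

*Remark* 2 (*Conditional atoms*). Continuity cannot be dropped. Suppose that $X=Y$ with probability $\lambda>0$, independently of $Y$, and that $X=2$ otherwise. Then $M=\lambda I$. The process $\{n/(1-\gamma\lambda)\}^{1/2}\{\tilde F_{\rm basd}(y)-y\}$ is a linear pivot with the power of the classical test based on $n/(1-\gamma\lambda)$ labels.

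### 2.5. *A nonlinear improvement*

Fix $\alpha$ and a bounded real function $g$, for example $g(x)=\int y\,{\rm d}\tilde F(y\mid x)$. Define $D$ from this $g$ as in (1). Let $\hat s$ be the empirical standard deviation of $g(X)$ in $\mathcal L$, and let $\hat c\in\mathbb R^J$ be its empirical covariance with the cosine vector $\phi(Y)$.

Put $\hat\rho=\gamma_n^{1/2}\|\hat c\|/\hat s$, with $0/0=0$. If $\hat\rho\notin(n^{-1/4},1)$, apply the classical test. Otherwise set $\hat\sigma=(1-\hat\rho^2)^{1/2}$ and

$$
\hat w=\frac{\hat c^{\rm T}W}{\|\hat c\|},\qquad
\hat G(y)=\int_0^y\frac{\hat c^{\rm T}\phi(t)}{\|\hat c\|}\,{\rm d}t,\qquad
\hat z=\frac1{\hat\sigma}\Big(\hat w-\frac{\hat\rho D}{\gamma_n^{1/2}\hat s}\Big).
$$

The set $\{t:\|\mathbb W_n+(t-\hat w)\hat G\|_\infty\leqslant c_\alpha\}$ is compact and convex. Reject if it has empty interior. Otherwise write it as $[a_1,a_2]$, and reject when $\hat z\notin[z_1,z_2]$, where

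$$
\int_{z_1}^{z_2}\varphi(t)\,{\rm d}t=\int_{a_1}^{a_2}\varphi(t)\,{\rm d}t,\qquad
\int_{z_1}^{z_2}t\varphi(t)\,{\rm d}t=\hat\sigma\int_{a_1}^{a_2}t\varphi(t)\,{\rm d}t.\tag{6}
$$

**Theorem 5.** *Equations (6) have a unique solution. The resulting test has limiting level $\alpha$ at every null distribution. Under every local alternative, its limiting power is at least that of the classical Kolmogorov–Smirnov test, and it is strictly greater if ${\rm cov}\{g(X),h(Y)\}\neq0$.*

Unlike $T_{\rm tri}$, this rule depends on the level and uses a single prediction. We do not claim that it extracts all the information in the covariates.

## 3. Numerical illustrations

The figures in this section are analytical bounds on limiting powers, with the true conditional distribution as the learner.

First, let $X=Y$ when $Y\leqslant1/2$ and $X=1$ otherwise. Take $\alpha=0.05$, so that $c_\alpha\approx1.358$, and let $H$ be the tent function on $[0,1/2]$ with height $0.95$ at $y=0.4$. The classical Kolmogorov–Smirnov test has power at least ${\rm pr}\{\mathbb B(0.4)>0.409\}>0.20$. By §S1, the plug-in critical value is at least $2^{-1/2}c_\alpha>0.96$, and the noise on $[0,1/2]$ vanishes as $\gamma\to1$. The plug-in power therefore tends to $0.05$.

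In the same limit, the power of the triangular Cramér–von Mises test tends to one. To see this, take a smooth $f\in\mathcal H$ supported inside $(0,1/2)$ with $\langle f,h\rangle\neq0$. Then $Mf=f$, and its cosine expansion $f^{(k)}$ has error $O(k^{-2})$. By the Cauchy–Schwarz inequality, (5) is at least $\langle f^{(k)},h\rangle^2/\langle f^{(k)},\Sigma f^{(k)}\rangle$, which for large $k$ exceeds a constant multiple of $(1-\gamma+k^{-4})^{-1}$. Taking $k$ of order $(1-\gamma)^{-1/4}$ gives $\sum_jq_j\mu_j^2\to\infty$.

Second, consider the simulation design of Wen et al. (2025). There $\gamma=10/11$, and the standardized normal response $\xi$ has squared correlation $0.8$ with its regression function. For $Y=\Phi(\xi)$ and $h=\phi_1$, Gaussian integration by parts and $\cos x\geqslant1-x^2/2$ give

$$
|{\rm cov}\{\phi_1(Y),\xi\}|=(\pi/2)^{1/2}E\sin\{\pi\Phi(2^{-1/2}\xi)\}\geqslant(\pi/2)^{1/2}\{1-(\pi/4)\arcsin(1/3)\}>0.918 .
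$$

Hence every $R_k^2$ exceeds $0.67$. Against this alternative, the triangular Cramér–von Mises test is asymptotically at least as powerful as the classical test with $2.5n$ labels.

## Supplementary material

### S1. *Proof of Theorem 1*

For $\eta\in(0,1)$, let $X=Y$ if $Y\leqslant\eta$ and $X=1$ otherwise. Then

$$
\mathbb Z\overset{\rm D}=(1-\gamma)^{1/2}\mathbb B+\gamma^{1/2}\mathbb B^\eta,
$$

where $\mathbb B^\eta$ is independent of $\mathbb B$, vanishes on $[0,\eta]$, and is a Brownian bridge over $[\eta,1]$. The covariance of $\mathbb B^\eta$ corresponds to $I-M\leqslant\Sigma$. By Anderson's inequality, the plug-in critical value is therefore at least $c_0=(1-\eta)^{1/2}c_\alpha$.

Take $\eta$ small, and put $\ell=\{2\log\log(1/\eta)\}^{1/2}$, $I_1=[\eta^{3/2}/2,\eta]$ and $I_2=[\eta^{3/2},\eta/2]$. The process $\mathbb B(y)/\{y(1-y)\}^{1/2}$ is a stationary Ornstein–Uhlenbeck process in the time scale $\log\{y/(1-y)\}$. Its maximum and its absolute maximum over an interval of length $r\to\infty$ are both $(2\log r)^{1/2}\{1+o_p(1)\}$ (Darling & Erdős, 1956). Thus, as $\eta\to0$,

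$$
\sup_{y\in I_1}\frac{|\mathbb B(y)|}{\ell y^{1/2}}\to1,\qquad\sup_{y\in I_2}\frac{\mathbb B(y)}{\ell y^{1/2}}\to1\tag{S1}
$$

in probability.

Fix $\kappa$ with $(1-\gamma)^{1/2}<\kappa<1$. Choose a Lipschitz function $H$ that vanishes outside $I_1$ and satisfies $0\leqslant H(y)\leqslant c_0-\kappa\ell y^{1/2}$ on $I_1$, with equality in the upper bound on $I_2$. The score $s=H'(Y)$ is bounded and centred. It is a function of $X$, so it leaves the conditional distribution unchanged.

By (S1), with probability tending to one, some $y\in I_2$ satisfies

$$
\mathbb B(y)+H(y)\geqslant c_0+(1-\kappa)\ell\eta^{3/4}/2>c_\alpha,
$$

because $c_\alpha-c_0\leqslant c_\alpha\eta$. Hence the classical power tends to one. Also by (S1), $|\mathbb Z+H|\leqslant c_0$ throughout $I_1$ with probability tending to one. Since $H=0$ elsewhere, the plug-in power is at most $\alpha+o(1)$. $\square$

### S2. *Proof of Proposition 1*

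The comparison in the following lemma is due, in finite dimensions, to Mathew & Nordström (1997). We include a proof to cover infinite sequences and strictness.

**Lemma S1.** *Let $q_j\geqslant0$ be nonincreasing and summable. Let $\mu,\delta\in\ell^2$ satisfy $\|\mu_{[k]}\|\geqslant\|\delta_{[k]}\|$ for every $k$. Then ${\rm pr}\{Q(\mu)>t\}\geqslant{\rm pr}\{Q(\delta)>t\}$ for all $t>0$. The inequality is strict if $\|\mu_{[k]}\|>\|\delta_{[k]}\|$ and $q_k>q_{k+1}$ for some $k$.*

*Proof.* Let $t_1<t_2<\cdots$ be a Poisson process of rate $1/2$, and let $E_1,E_2,\ldots$ be $\chi^2_2$ variables, all independent of each other and of $Q(0)$. Define $k_\mu(t)=\min\{k:\|\mu_{[k]}\|^2\geqslant t\}$, with $\min\emptyset=\infty$ and $q_\infty=0$. The Poisson mixture representation of the noncentral chi-squared distribution gives

$$
Q(\mu)\overset{\rm D}=Q(0)+\sum_iq_{k_\mu(t_i)}E_i .
$$

The same representation holds for $\delta$. Since $k_\mu\leqslant k_\delta$, the inequality follows.

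For strictness, with positive probability $\|\delta_{[k]}\|^2<t_1<\|\mu_{[k]}\|^2$ and $t_2>\|\mu\|^2$. The two sums are then $Q(0)+aE_1$ and $Q(0)+bE_1$, with $a\geqslant q_k>q_{k+1}\geqslant b$. As ${\rm pr}\{Q(0)<t\}>0$, they lie on opposite sides of $t$ with positive probability. $\square$

In Proposition 1, the statistic is distributed as $Q(A\delta)$. If $A=L^{-1}$, triangularity gives

$$
\|(L^{-1}\delta)_{[k]}\|^2=\delta_{[k]}^{\rm T}(\Omega_{[k]})^{-1}\delta_{[k]}.\tag{S2}
$$

This is at least $\|\delta_{[k]}\|^2$, so Lemma S1 applies.

Conversely, take $q_j=\mathbb 1(j\leqslant k)$ and compare expectations to get $\|(A\delta)_{[k]}\|\geqslant\|\delta_{[k]}\|$. The null space of $\delta\mapsto(A\delta)_{[k]}$ is then contained in $\{\delta:\delta_{[k]}=0\}$. Both spaces have codimension $k$, so they coincide. As this holds for every $k$, the matrix $A$ is lower triangular. Uniqueness of the Cholesky factorization completes the proof. $\square$

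### S3. *Proofs of Theorem 2 and Remark 1*

Consider an arbitrary sequence of distributions, learners and unlabelled sample sizes. Write $O^*$ and $O_p^*$ for orders that hold up to a fixed power of $\log n$.

Let $\Lambda$ and $\Omega$ be defined by (2) with population covariances. Direct calculation gives $E(D)=0$, ${\rm cov}(D)=\gamma_nC_{gg}$ and ${\rm cov}(W,D)=\gamma_nC_{\phi g}$. Hence $\Omega={\rm cov}(W-\Lambda D)$. Moreover, $\|\phi\|^2$ and $\|g\|^2$ are at most $3J^2$ pointwise, so $\|\Lambda\|$ and $\|\hat\Lambda\|$ are at most $3J^3$.

Write $C_{\phi g}=C_{\phi\phi}^{1/2}RC_{gg}^{1/2}$ with $\|R\|\leqslant1$, and put $S=C_{gg}(C_{gg}+J^{-1}I)^{-1}$. Then

$$
\Omega=C_{\phi\phi}^{1/2}\big[I-\gamma_nR\{I-(I-S)^2\}R^{\rm T}\big]C_{\phi\phi}^{1/2}.
$$

Since $(1+3J^3)^{-1}I\leqslant I-S\leqslant I$,

$$
(1+3J^3)^{-2}C_{\phi\phi}\leqslant\Omega\leqslant C_{\phi\phi}.\tag{S3}
$$

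The same inequalities hold for the empirical matrices.

Let $\delta_j=E(W_j)$ and fix $\tau\in(0,1/4)$. Passing to a subsequence, we may assume that one of the following cases holds for all $n$.

*Case 1: $\max_{j\leqslant2J}|\delta_j|>n^\tau$.* Both $\max_{j\leqslant2J}|W_j-\delta_j|$ and $\|\hat\Lambda D\|$ are $O_p^*(1)$. By (S3), either $\|\hat V\|^2\geqslant\|W-\hat\Lambda D\|^2/(3J^2)$ or $\hat V=W$. Therefore

$$
T_{\rm tri}\geqslant q_{2J}\Big(\|\hat V\|^2+\sum_{J<j\leqslant2J}W_j^2\Big)\to\infty
$$

in probability, and the power tends to one.

*Case 2: $\max_{j\leqslant2J}|\delta_j|\leqslant n^\tau$.* For either basis and $j,k\leqslant J$, the function $\phi_j\phi_k-\mathbb 1(j=k)$ is a linear combination of $\phi_1,\ldots,\phi_{2J}$ with coefficients bounded by $3J^2$. Thus

$$
\epsilon_n=\|C_{\phi\phi}-I\|=O^*(n^{\tau-1/2}).
$$

By (S3), $\Omega\leqslant(1+\epsilon_n)I$ and $\|\Omega^{-1}\|=O^*(1)$.

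The empirical covariances have errors $O_p^*(n^{-1/2})$ by Chebyshev's inequality. The derivative of the Cholesky map at $\Omega=LL^{\rm T}$ has norm $O^*(1)$, because $L^{-1}{\rm d}L$ is the lower triangular part of $L^{-1}({\rm d}\Omega)L^{-{\rm T}}$ with its diagonal halved. The same bound holds on the segment from $\Omega$ to $\hat\Omega$ with probability tending to one. As $\|W\|=O_p^*(n^\tau)$, we obtain

$$
\|\hat V-V\|=O_p^*(n^{\tau-1/2}),\qquad V=L^{-1}(W-\Lambda D).\tag{S4}
$$

For the remaining components, put $r_n=\sum_{j>J}q_j\delta_j^2$. The second moments $E\{\phi_j(Y)^2\}$ are uniformly bounded on $\mathcal P$, so $E\sum_{j>J}q_j(W_j-\delta_j)^2=O(J^{-1})$. The triangle inequality now gives

$$
T_{\rm tri}^{1/2}=\Big(\sum_{j\leqslant J}q_jV_j^2+r_n\Big)^{1/2}+o_p(1).\tag{S5}
$$

The vector $V$ has mean $\nu_n=L^{-1}\delta_{[J]}$ and identity covariance. The difference $V-\nu_n$ is a sum of independent centred vectors $\zeta_i$, each of norm $O^*(n^{-1/2})$. This bound holds for every $m$, because the unlabelled observations have coefficient $n^{1/2}/(n+m)\leqslant n^{-1/2}$ in $D$.

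For such a sum, Bentkus (2005) bounds the normal approximation error over convex sets by an absolute constant times $J^{1/4}\sum_iE\|\zeta_i\|^3$. Since $\sum_iE\|\zeta_i\|^2=J$, this error is $O^*(n^{-1/2})$. Define

$$
\Pi_n(\nu)={\rm pr}\Big\{\sum_{j\leqslant J}q_j(\xi_j+\nu_j)^2+r_n>t_\alpha\Big\}.
$$

The sum of the first two terms has density at most $(4q_1q_2)^{-1/2}$, as follows from the area of an elliptical annulus. The whole sum inherits this bound, so the remainder in (S5) is negligible. The same reasoning applies to $W$, using $\epsilon_n=O^*(n^{\tau-1/2})$. Hence

$$
{\rm pr}(T_{\rm tri}>t_\alpha)=\Pi_n(\nu_n)+o(1),\qquad{\rm pr}(T_{\rm ecdf}>t_\alpha)=\Pi_n(\delta_{[J]})+o(1).\tag{S6}
$$

Under the null hypothesis all $\delta_j$ vanish, so Case 2 applies and $\Pi_n(0)\to\alpha$. This proves (3).

In general, put $\nu_n'=(1+\epsilon_n)^{1/2}\nu_n$. By (S2) and Lemma S1, $\Pi_n(\nu_n')\geqslant\Pi_n(\delta_{[J]})$. The total variation bound for a normal shift gives

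$$
|\Pi_n(\nu_n')-\Pi_n(\nu_n)|\leqslant\|\nu_n'-\nu_n\|=O^*(n^{2\tau-1/2})\to0 .
$$

This proves (4).

For Remark 1, integration by parts bounds the difference between the fitted vector $g(x)$ and that derived from $F_0$ by $O^*(1)\sup_y|\hat F_k(y\mid x)-F_0(y\mid x)|$. Each fold's contribution to the change in $D$ is centred conditionally on its training data. The conditional Chebyshev and Markov inequalities show that $D$ and the empirical covariances change by $O_p^*(n^{-a})$. Case 1 is unaffected, and (S4) acquires an error $O_p^*(n^{\tau-a})$. It suffices to choose $\tau<\min(a,1/4)$. $\square$

### S4. *Proof of Theorem 3*

Here $\delta_j=h_j$, so Case 2 applies and $r_n\to0$. Under $P$, we have $C_{\phi\phi}=I$ and $C_{\phi g}=C_{gg}=M_{[J]}$, whence

$$
\Omega=I-\gamma_nM_{[J]}+\gamma_nJ^{-2}M_{[J]}(M_{[J]}+J^{-1}I)^{-2}.
$$

The last term has norm at most $1/(4J)$. Replacing $P$ by $P_n$ changes $\Omega$ by $O^*(n^{-1/2})$. Thus $\|\Omega-(I-\gamma M_{[J]})\|\to0$.

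By (S2), the vectors $\nu_n$ are bounded in norm and their squared coordinates converge to the $\mu_j^2$ defined by (5). Since $q_j\to0$ and (S6) holds for every $\alpha$, both limit distributions follow.

The Cauchy–Schwarz inequality gives

$$
\|\mu_{[k]}\|^2\geqslant\frac{\|h_{[k]}\|^4}{h_{[k]}^{\rm T}(I-\gamma M_{[k]})h_{[k]}}=\frac{\|h_{[k]}\|^2}{1-\gamma R_k^2}
$$

whenever $h_{[k]}\neq0$. The classical statistic based on $\lfloor\kappa n\rfloor$ labels from $P_n$ converges to $Q(\kappa^{1/2}h_1,\kappa^{1/2}h_2,\ldots)$. Both power comparisons now follow from Lemma S1, since the weights are strictly decreasing. $\square$

### S5. *Proof of Theorem 4*

In this proof, $\phi_j$ and $q_j$ are the Cramér–von Mises basis and weights.

*Step 1: an information bound.* For bounded $h\in\mathcal H$, the function $f=\Sigma^{-1}h=\sum_{k\geqslant0}\gamma^kM^kh$ is bounded. The score $s=f(Y)-\gamma E\{f(Y)\mid X\}$ satisfies $E(s\mid Y)=h(Y)$. The two-sample experiment along this score is locally asymptotically normal, with information

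$$
E(s^2)+\frac{\gamma}{1-\gamma}E\{E(s\mid X)^2\}=\langle f,\Sigma f\rangle=\|\Sigma^{-1/2}h\|^2 .
$$

A one-sided test based on a finite sum $\sum_ia_i\mathbb B_n(t_i)$ cannot be asymptotically more powerful than the likelihood ratio test (van der Vaart, 1998, Ch. 15). Therefore

$$
\Big|\sum_ia_i\,\mathcal Ah(t_i)\Big|\leqslant\Big\|\sum_ia_iu_{t_i}\Big\|\;\|\Sigma^{-1/2}h\|.
$$

If the first factor on the right is zero, this follows from contiguity.

Bounded functions are dense in $\mathcal H$, so $\mathcal Ah(t)=\langle\theta_t,h\rangle$ for some $\theta_t\in\mathcal H$. The displayed bound shows that there is a linear contraction $\mathcal T$ on $\mathcal H$ with

$$
\Sigma^{1/2}\theta_t=\mathcal Tu_t\qquad(0\leqslant t\leqslant1).\tag{S7}
$$

In particular, $t\mapsto\theta_t$ is continuous and $\theta_0=\theta_1=0$.

*Step 2: separation.* Let $\mathcal C$ consist of the integrals $\int\theta_t\,K({\rm d}t)$ over signed measures $K$ of total variation at most one. This set is compact, convex and symmetric.

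Suppose that some $u_y\notin\mathcal C$. Separation and approximation give a bounded $h\in\mathcal H$ with $\langle u_y,h\rangle>\sup_t|\langle\theta_t,h\rangle|$. After rescaling, $\|\mathcal Ah\|_\infty<1<\|H\|_\infty$. Against the alternative $c_\alpha h$, the limiting powers satisfy

$$
{\rm pr}(\|\mathbb B+c_\alpha H\|_\infty>c_\alpha)\to1,\qquad{\rm pr}(\|\mathbb B+c_\alpha\mathcal Ah\|_\infty>c_\alpha)\to0
$$

as $\alpha\to0$. This is conclusion (ii).

It remains to prove (i) when, for every $y$, we have $u_y=\int\theta_t\,K_y({\rm d}t)$ with $K_y$ of total variation at most one. By (S7),

$$
\Sigma^{1/2}u_y=\mathcal Tf_y,\qquad f_y=\int u_t\,K_y({\rm d}t).
$$

*Step 3: almost every $K_y$ is a signed unit point mass.* We use the expansion $u_t=\sum_j(2q_j)^{1/2}\sin(j\pi t)\phi_j$. Summation by parts shows that, if a bounded sequence $a_j$ has Cesàro limit $a$, then

$$
\pi^2k\sum_{j>k}q_ja_j\to a.\tag{S8}
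$$

Let $\Gamma_k$ be the orthogonal projection onto the complement of the span of $\mathcal T\phi_1,\ldots,\mathcal T\phi_k$. Define the continuous functions $d_k(y)=\pi^2k\|\Gamma_k\Sigma^{1/2}u_y\|^2$. Since $\mathcal T$ is a contraction,

$$
d_k(y)\leqslant\pi^2k\sum_{j>k}\langle f_y,\phi_j\rangle^2=\pi^2k\sum_{j>k}2q_j\Big\{\int\sin(j\pi t)\,K_y({\rm d}t)\Big\}^2\leqslant2 .
$$

The Cesàro limit of $2\sin(j\pi t)\sin(j\pi t')$ is $\mathbb 1\{t=t'\in(0,1)\}$. Dominated convergence, as in Wiener's lemma, and (S8) yield

$$
\limsup_kd_k(y)\leqslant\sum_{0<t<1}K_y(\{t\})^2\leqslant1.\tag{S9}
$$

For a bound in the other direction, let $Y'$ be a conditionally independent copy of $Y$ given $X$. By continuity, ${\rm pr}(Y'=Y)=0$. The Cesàro limit of $\phi_j(y)\phi_j(y')$ is zero when $y\neq y'$. Hence $M_{jj}=E\{\phi_j(Y)\phi_j(Y')\}$ has Cesàro limit zero.

Put $w_j=\min(q_j,q_k)$. Since $(I-\Sigma^{1/2})^2\leqslant M$, this fact and (S8) give

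$$
\sum_jw_j\|(I-\Sigma^{1/2})\phi_j\|^2\leqslant q_k\sum_{j\leqslant k}M_{jj}+\sum_{j>k}q_jM_{jj}=o(k^{-1}).
$$

As $I-\Gamma_k$ has rank at most $k$,

$$
\sum_jw_j\|\Gamma_k\phi_j\|^2\geqslant\sum_jw_j-kq_k=\sum_{j>k}q_j\sim(\pi^2k)^{-1}.
$$

Orthogonality of the sines and the triangle inequality now give

$$
\int_0^1d_k(y)\,{\rm d}y=\pi^2k\sum_jq_j\|\Gamma_k\Sigma^{1/2}\phi_j\|^2\geqslant\pi^2k\sum_jw_j\|\Gamma_k\Sigma^{1/2}\phi_j\|^2\geqslant1-o(1).
$$

By the reverse Fatou lemma, both inequalities in (S9) are equalities for almost every $y$. For such $y$, the measure $K_y$ is a signed unit point mass, so $u_y=\pm\theta_t$ for some $t$. By compactness, this last conclusion holds for every $y$.

*Step 4: identification of the time change.* Let $A$ be the set of $t\in[0,1]$ such that $\theta_t=\pm u_y$ for some $y$. It is closed and contains $0$ and $1$. Regard $y$ as a point on the circle obtained by identifying $0$ with $1$. Then $\psi(t)=y$ is well defined on $A$, and by Step 3 it maps $A$ onto the circle.

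If $y$ and $y'$ are at circular distance $d$, then $\|u_y\pm u_{y'}\|^2\geqslant d(1-d)\geqslant d/2$. Also, by (S7),

$$
(1-\gamma)\|\theta_t-\theta_{t'}\|^2\leqslant\|\Sigma^{1/2}(\theta_t-\theta_{t'})\|^2\leqslant|t-t'|.\tag{S10}
$$

Thus $\psi$ is Lipschitz. By continuity of $\theta_t$, the sign in $\theta_t=\pm u_{\psi(t)}$ is locally constant wherever $\psi(t)\neq0$.

For the interval $I'$ with endpoints $y$ and $y'$,

$$
\|\Sigma^{1/2}(u_y-u_{y'})\|^2\geqslant|I'|-|I'|^2-{\rm pr}(Y\in I',\,Y'\in I').
$$

If $|I'|\leqslant1/r$, the last probability is at most $\int_{I'}\omega_r$, where $\omega_r(y)={\rm pr}(|Y'-Y|\leqslant1/r\mid Y=y)$. These functions decrease to zero almost everywhere as the integer $r$ increases. By Lebesgue's differentiation theorem, there is a Borel set $B\subset(0,1)$ of full measure on which that probability is $o(|I'|)$ as $y'\to y$. Combining this with (S10) gives

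$$
\limsup_{t'\to t,\ t'\in A}\frac{|\psi(t')-\psi(t)|}{|t'-t|}\leqslant1\qquad\text{for }t\in\psi^{-1}(B),\tag{S11}
$$

the condition being vacuous at isolated points.

A map satisfying (S11) on a set does not increase its Lebesgue outer measure. Indeed, for each $\varepsilon>0$, the set is an increasing union of sets on which the map is $(1+\varepsilon)$-Lipschitz at distances below $1/r$. Since $\psi$ maps $\psi^{-1}(B)$ onto $B$, the set $\psi^{-1}(B)$ has measure one.

It follows that the closed set $A$ equals $[0,1]$ and that $|\psi'|\leqslant1$ almost everywhere. Thus $\psi$ is a loop of speed at most one that starts at zero and covers a circle of length one. A loop of winding number zero would need length at least two to do so. Hence $\psi(t)=t$ or $\psi(t)=1-t$. The sign is constant on $(0,1)$, which proves (i). Finally, (i) and (ii) are clearly incompatible. $\square$

### S6. *Proof of Theorem 5*

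Slide an interval of fixed normal probability along the line. Its first moment increases strictly and continuously, and is zero at the symmetric position. Moving from $[a_1,a_2]$ to that position therefore gives the unique solution of (6). The solution is continuous in $(a_1,a_2,\hat\sigma)$.

If $E\{g(X)\mid Y\}$ is constant under $P$, then $\hat\rho=O_p^*(n^{-1/2})$. The test coincides with the classical one with probability tending to one, under $P$ and, by contiguity, under local alternatives.

Otherwise, define $\rho\in(0,1)$ and a unit vector $e\in\mathcal H$ by

$$
\rho\,e(y)=\gamma^{1/2}E[g(X)-E\{g(X)\}\mid Y=y]\,/\,[{\rm var}\{g(X)\}]^{1/2}.
$$

Put $\sigma=(1-\rho^2)^{1/2}$, $G(y)=\int_0^ye$ and $\vartheta=\langle e,h\rangle$. Then $\vartheta\neq0$ if and only if ${\rm cov}\{g(X),h(Y)\}\neq0$.

Under $P$, the error in $\hat c$ is $O_p^*(n^{-1/2})$ and $J\to\infty$. Consequently

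$$
\hat\rho=\rho+o_p(1),\qquad\|\hat G-G\|_\infty=o_p(1),\qquad\hat w=n^{-1/2}\sum_{i=1}^ne(Y_i)+o_p(1).
$$

By Le Cam's third lemma, under the local alternative,

$$
\big(\mathbb W_n,\ \hat w,\ D/(\gamma_n^{1/2}\hat s)\big)\rightsquigarrow(\mathbb W,w,U).
$$

The limit is jointly Gaussian, with $\mathbb W=\mathbb B+H$, $w\sim\mathcal N(\vartheta,1)$, $U\sim\mathcal N(0,1)$ and

$$
{\rm cov}(w,U)=\rho,\qquad{\rm cov}\{\mathbb W(y),w\}=G(y),\qquad{\rm cov}\{\mathbb W(y),U\}=\rho G(y).
$$

Hence $\mathbb W^\perp=\mathbb W-wG$, $U$ and $z=(w-\rho U)/\sigma\sim\mathcal N(\vartheta/\sigma,1)$ are independent.

We next check that the decision is almost surely continuous at this limit. The variable $N=\min_t\|\mathbb W+tG\|_\infty$ is a continuous convex function of $\mathbb W$. Its distribution function is therefore log-concave, by log-concavity of Gaussian measures (Borell, 1974). It is positive on $(0,\infty)$, because zero belongs to the support of $\mathbb B+H$, and so it is continuous there. Thus $N\neq c_\alpha$ almost surely.

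If $N>c_\alpha$, the test rejects throughout a neighbourhood. If $N<c_\alpha$, convexity and $G\neq0$ make $a_1$ and $a_2$ continuous, and $z\notin\{z_1,z_2\}$ almost surely. The rejection probability therefore converges to that of the same rule in the Gaussian limit.

Condition on $\mathbb W^\perp$. If $N>c_\alpha$, both tests reject. If $N<c_\alpha$, the classical test accepts exactly when $w\in[a_1,a_2]$, and its acceptance probability given $z$ is

$$
p(z)={\rm pr}(\sigma z+\rho U\in[a_1,a_2]\mid z)\in(0,1).
$$

When $\vartheta=0$, we have $E(z\mid w)=\sigma w$. Equations (6) therefore state that $p-\mathbb 1_{[z_1,z_2]}$ integrates to zero against $l\varphi$ for every affine function $l$. In particular, the two tests have the same power when $\vartheta=0$, which also establishes the level.

For $\vartheta\neq0$, let $l$ be the affine function that agrees with $\exp(\vartheta t/\sigma)$ at $t=z_1$ and $t=z_2$. The conditional gain in power is

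$$
\exp\{-\vartheta^2/(2\sigma^2)\}\int\{p(t)-\mathbb 1_{[z_1,z_2]}(t)\}\{\exp(\vartheta t/\sigma)-l(t)\}\varphi(t)\,{\rm d}t .
$$

Both factors in braces under the integral are negative inside the interval and positive outside it, so the gain is positive. Since ${\rm pr}(N<c_\alpha)>0$, the unconditional gain is positive too. $\square$
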